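\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{asp}{Assumption}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bio}[1]{\medskip\noindent\textit{\textbf{Biological interpretation:} #1}\medskip}

\begin{document}

\title[The yield-maximizing community persists]{The yield-maximizing community persists: optimal proportional harvesting of any number of species in stochastic Ricker models}
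\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ species which follow a Ricker (discrete-time Lotka--Volterra) model with i.i.d.\ square integrable coefficients. Every species has a positive price and can be harvested in its own fixed proportion. We assume that the populations stay bounded in mean square and that the steady states form a bounded set. We prove that the best long-run yield of a proportional strategy is the maximum of an explicit function over the steady states of the model with averaged coefficients. We give harvesting rates which attain this yield almost surely from every positive initial state. No stability hypothesis is needed, because optimality supplies one: at a maximizer with minimal support, the marginal values of the growth rates are weights for which the invasion criterion holds. The species of this steady state persist, and all the others die out exponentially fast.

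For food webs in which consumers interact only with adjacent trophic levels, we deduce that the number of surviving species which are harvested is at most the number of surviving basal species. For competition with log-convex fitness in a constant environment, we show that the yield-maximizing state, if unique, is globally stable under explicit proportional rates.

Finally, for competitive Ricker models with a known constant interaction matrix, we determine exactly when one stationary strategy attains the maximum sustainable yield for all values of the growth rates. This strategy is then unique, and its guarantee extends to arbitrary sequences of growth rates that are bounded above.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

One of the oldest questions in resource management is how much can be taken from an ecosystem in the long run, and which species remain when that much is taken. Species compete and eat one another, so the catch of one changes the productivity of the rest \citep{May79}, and all growth rates fluctuate with the environment. The simplest strategies remove a fixed proportion of each species every year. The proportions are usually chosen by looking for the steady state with the largest total yield \citep{MA06,FR16}. This leaves a gap. A steady state can be a saddle, or trajectories can leave it for a heteroclinic cycle which takes the populations ever closer to extinction \citep{ML75}. Nothing in the computation seems to guarantee that the yield will be obtained.

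\citet{H21} addressed this for stochastic Ricker models with two species. He used invasion rates to divide the square of harvesting rates into regions of coexistence, exclusion and bistability. He then maximized the resulting yield formulas, partly numerically, for predator-prey systems and for competitors that are able to coexist. No comparable classification is available for a general number of species. The theory of stochastic persistence \citep{SBA11,BS19,HNC21} gives a sufficient condition: some positive combination of the invasion rates must be positive in every stationary regime that lacks a species. The weights have to be found model by model. For diffusions with a Volterra--Lyapunov stable interaction matrix, \citet{RO26} recently found them in every dimension. Optimal constant efforts have also been computed for some continuous-time stochastic models, starting from conditions which make the harvested system ergodic \citep{ZW15,LB16}. Feedback strategies for several species were studied by dynamic programming in \citet{Men80}.

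We show that the optimization problem can be solved without classifying the dynamics and without any stability condition on the interactions. The maximization itself produces the weights that the persistence criterion requires.

\subsection*{Any number of interacting species.}
Consider a stochastic Ricker model with i.i.d.\ coefficients in which all species have positive prices and can be harvested selectively. We need a moment condition and a boundedness condition, (A1) and (A2) below. They hold for large classes of competitive communities and food webs. Among the steady states with the largest yield $M$, choose one whose set of species $S$ is minimal. Our main result, Theorem \ref{t:main}, says that no proportional strategy yields more than $M$ in the long run, and that explicit rates yield $M$ almost surely from every positive initial state. Under these rates the species in $S$ persist and the others go extinct exponentially fast. The same species persist if the rates are slightly wrong. The noise can be large, degenerate or absent.

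The reason is an identity. Let $\ell_i$ be the marginal value of the growth rate of species $i\in S$. It is positive at the optimum, since extra growth can always be harvested. In a stationary regime $\mu$ formed by some of the species of $S$, the invasion rates $\lambda_i(\mu)$ satisfy
\[
\sum_{i\in S}\ell_i\lambda_i(\mu)=M-(\text{yield of }\mu).
\]
A regime which lacks a species yields less than $M$, and therefore it repels.

The averaging property of Lotka--Volterra models and the type of persistence criterion we use are due to \citet{J87} and \citet{HHJ87}, and in random environments to \citet{SBA11} and \citet{BS19}. Our contribution is that the criterion is automatically met at the optimum. A precedent for two unharvested competitors is the link between overyielding and stable coexistence \citep{V81,L04}.

\subsection*{Food webs.}
In models with up to six species, \citet{MA06} found that few species are harvested at the optimum, that a top predator is never left unharvested, and that self-limitation of consumers changes the picture. \citet{H21} concluded, partly from simulations, that a predator and its prey should never both be exploited in the long run. We prove a precise form of these observations. If consumers interact only with adjacent trophic levels, and so are not self-limited, then the optimal rates exploit at most as many species of $S$ as there are basal species in $S$. In a food chain of this kind only the top surviving level is exploited. For two species, Hening's rule holds at all prices when the self-limitation of the predator is weak enough. We give an explicit condition, and an example showing that the rule can fail otherwise.

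\subsection*{Competing species.}
For competitors we can go beyond the Ricker model. Suppose the fitness functions are log-convex, as in the Ricker, Leslie--Gower and Hassell models, and the environment is constant. If the yield-maximizing state is unique, then explicit proportional rates make it globally asymptotically stable (Theorem \ref{t:global}). There is no restriction on the number of species or on the size of the growth rates. Without harvesting, global stability is delicate even for two Ricker competitors \citep{B23}.

The optimal rates depend on the growth rates, which may be unknown or drifting. \citet{FR16} proposed a continuous-time feedback rule that uses only the interaction matrix, and evaluated it by simulation. We study a discrete-time analogue for competitive Ricker models with constant interactions. It is the only stationary strategy that can attain the maximum sustainable yield for all growth rates, and it does so exactly when an explicit function is convex (Theorem \ref{t:univ}). In that case, for any sequence of growth rates bounded above, its catch over $T$ years is at least $T$ times the maximum sustainable yield of the average growth rates, minus a constant.

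\section{Stochastic Ricker communities}

For $x\in\R^n_+=[0,\infty)^n$ let $\supp x=\{i:x_i>0\}$. Logarithms and ratios of vectors are taken coordinatewise. We write $A_{IJ}$ for the submatrix of $A$ with rows in $I$ and columns in $J$.

Let $Y^i_t$ be the return of species $i$ in year $t$, and let $X^i_t$ be its escapement, which is what is left after the harvest. The next return is
\begin{equation}\label{e:model}
Y^i_{t+1}=X^i_t\exp\Big(\rho_i(t+1)-\sum_{j=1}^n a_{ij}(t+1)X^j_t\Big),\qquad i=1,\dots,n.
\end{equation}
A positive $a_{ij}(t)$ means that $j$ harms $i$, and a negative one that $i$ benefits from $j$. Put $\rho(t)=(\rho_i(t))$ and $A(t)=(a_{ij}(t))$.
\begin{itemize}
\item[\textbf{(A1)}] The pairs $(\rho(t),A(t))$, $t\geq1$, are i.i.d.\ and have square integrable entries.
\end{itemize}
The entries may be dependent or constant. We denote the means by $\rho=(\rho_i)$ and $A=(a_{ij})$. The mean per-capita growth rates before harvesting are
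\[
r(x)=\rho-Ax.
\]

\subsection{Proportional harvesting}
Fix prices $p_1,\dots,p_n>0$. The proportional strategy $q\in[0,1)^n$ sets $X^i_t=(1-q_i)Y^i_t$. A rate $q_i=1$ would remove species $i$ at once, which amounts to taking $X^i_0=0$. To $q$ we attach
\[
s_i=-\ln(1-q_i),\qquad \kappa_i=\frac{p_iq_i}{1-q_i}=p_i(e^{s_i}-1).
\]
The catch of year $t$ is worth $\kappa\cdot X_t$. The average yield over $T$ years is therefore
\[
H_T(q)=\kappa\cdot\overline X_T,\qquad \overline X_T=\frac1T\sum_{t=0}^{T-1}X_t.
\]

If the coefficients are replaced by their means, the steady states under $q$ form the set
\[
\Eq(q)=\{x\in\R^n_+: r_i(x)=s_i\text{ for all }i\in\supp x\}.
\]
The union of these sets over all $q$ is the closed set
\[
\Omega=\{x\in\R^n_+: x_ir_i(x)\geq0\text{ for all }i\}.
\]
Define
\begin{equation}\label{e:G}
G(x)=\sum_{i=1}^np_ix_i\big(e^{r_i(x)}-1\big),\qquad M=\sup_{x\in\Omega}G(x).
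\end{equation}
Then $G$ gives the yield of a steady state:
\begin{equation}\label{e:kG}
\kappa\cdot x=G(x)\leq M\qquad\text{for }x\in\Eq(q).
\end{equation}
Our second assumption rules out unbounded growth.
\begin{itemize}
\item[\textbf{(A2)}] The set $\Omega$ is bounded. There is a constant $K$ such that, for all $q\in[0,1)^n$ and $X_0\in\R^n_+$, almost surely
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}|X_t|^2\leq K.
\]
\end{itemize}
In particular $\Omega$ is compact and the supremum in \eqref{e:G} is attained.

\begin{lm}\label{l:bounded}
Assume (A1). Each of the following conditions implies (A2).
\begin{itemize}
\item[(C)] \emph{Competition.} Almost surely $a_{ij}(1)\geq0$ and $a_{ii}(1)>0$ for all $i,j$, and each $e^{\rho_i(1)}/a_{ii}(1)$ is square integrable.
\item[(W)] \emph{Food webs.} The coefficients are bounded, and $a_{ij}(1)\geq0$ almost surely whenever $j\geq i$. There is $\gamma>0$ such that each species $i$ is of one of two kinds. Either $a_{ii}(1)\geq\gamma$ almost surely, or almost surely $\rho_i(1)\leq-\gamma$ and $a_{ji}(1)\geq\gamma$ for every $j$ with $\PP(a_{ij}(1)<0)>0$.
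\end{itemize}
\end{lm}

The proof is in Appendix \ref{s:B}. Condition (C) allows Gaussian growth rates. In (W) prey are listed before their predators, and a species without self-limitation must starve when alone and must deplete its prey. Omnivory and arbitrarily strong competition are allowed.

\subsection{Stochastic persistence}
Under a proportional strategy $(X_t)$ is a Markov chain on $\R^n_+$. Its occupation measures are $\Pi_T=\frac1T\sum_{t=0}^{T-1}\delta_{X_t}$. As in \citet{SBA11} and \citet{BS19}, we call a set $S$ of species \emph{almost surely persistent} if for every $\eps>0$ there is $\eta>0$ such that, for every $X_0\in(0,\infty)^n$,
\[
\limsup_{T\to\infty}\Pi_T\big(\{x:\min_{i\in S}x_i\leq\eta\}\big)\leq\eps\quad\text{almost surely}.
\]
Write $m(\mu)=\int x\,\mu(dx)$ for the mean of an invariant probability measure $\mu$. Since $r$ is affine, the realized growth rate, or invasion rate, of species $i$ under $\mu$ is
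\[
\lambda_i(\mu)=r_i(m(\mu))-s_i.
\]

The next two statements adapt known tools \citep{J87,HHJ87,SBA11,BS19} to our setting, which has neither compactness nor irreducibility. They are proved in Appendix \ref{s:A}.

\begin{lm}\label{l:avg}
Assume (A1) and (A2), and fix $q\in[0,1)^n$ and $X_0\in\R^n_+$.
\begin{enumerate}[label=(\alph*)]
\item If $X_0^i>0$, then almost surely
\[
\frac{\ln X^i_T}{T}-\big(r_i(\overline X_T)-s_i\big)\to0\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\ln X^i_T}{T}\leq0.
\]
\item Every ergodic invariant probability measure $\nu$ has a finite mean $m(\nu)\in\Eq(q)$, and $\supp x=\supp m(\nu)$ for $\nu$-almost every $x$.
\item Almost surely the sequence $(\Pi_T)$ is tight and has the following property. If $\Pi_{T_k}\to\mu$ weakly with $T_k\to\infty$, then $\mu$ is invariant, $\int|x|^2\mu(dx)\leq K$, and $\overline X_{T_k}\to m(\mu)$.
\end{enumerate}
\end{lm}

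\begin{prop}\label{p:crit}
Assume (A1) and (A2), and let $\hat x\in\Eq(q)$ have support $S$. Suppose that some $\ell\in\R^n_+$ which vanishes outside $S$ satisfies
\begin{equation}\label{e:crit}
\ell\cdot(r(x)-s)>0\qquad\text{for all }x\in\Eq(q)\setminus\{\hat x\}.
\end{equation}
Then $S$ is almost surely persistent under $q$. For every $X_0\in(0,\infty)^n$, almost surely $\overline X_T\to\hat x$ and $T^{-1}\ln X_T\to r(\hat x)-s$.
\end{prop}

We will also use the ergodic decomposition theorem: every invariant probability measure of a Markov chain on a Polish space is a mixture $\mu=\int\nu\,Q_\mu(d\nu)$ of ergodic ones \citep[Chapter 4]{BH22}.

\section{Optimal harvesting of \texorpdfstring{$n$}{n} interacting species}

We assume (A1) and (A2) throughout this section. Call $x^*\in\Omega$ a \emph{minimal maximizer} if $G(x^*)=M$ and no maximizer of $G$ on $\Omega$ has a support strictly contained in $\supp x^*$. Minimal maximizers always exist, and a unique maximizer is minimal. Fix one, put $S=\supp x^*$, and set
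\begin{equation}\label{e:qS}
s_i^*=r_i(x^*),\qquad q_i^*=1-e^{-s_i^*},\qquad \kappa_i^*=p_i(e^{s_i^*}-1),\qquad i\in S.
\end{equation}

\subsection{The marginal values of the growth rates}

\begin{lm}\label{l:shadow}
The matrix $A_{SS}$ is invertible. Let $\ell\in\R^n$ be the vector which vanishes outside $S$ and solves
\begin{equation}\label{e:ell}
(A^\top\ell)_i=\kappa_i^*,\qquad i\in S.
\end{equation}
Then $\ell_i\geq p_ix_i^*e^{s_i^*}>0$ for all $i\in S$. If $i\in S$ and $q_i^*>0$, then $\ell_i=p_ix_i^*e^{s_i^*}$ and $x_i^*\leq2(A_{SS}^{-1})_{ii}$.
\end{lm}

\begin{proof}
Suppose $v\neq0$ vanishes outside $S$ and $(Av)_i=0$ for all $i\in S$. We may assume that $v$ has a negative coordinate. Along the line $x^*+\tau v$ the rates $r_i$, $i\in S$, do not change. Hence the nonnegative points of the line belong to $\Omega$, and $G$ is affine on them. Since $\tau=0$ is an interior maximum, $G$ is constant there. Increasing $\tau$ until a coordinate in $S$ vanishes gives a maximizer with a smaller support. This contradiction shows that $A_{SS}$ is invertible.

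Now fix $i\in S$. Let $v$ vanish outside $S$, with $(Av)_i=-1$ and $(Av)_k=0$ for $k\in S\setminus\{i\}$. Then $v_i=-(A_{SS}^{-1})_{ii}$. Moving from $x^*$ to $x^*+\tau v$ raises $r_i$ by $\tau$ and leaves the other rates in $S$ unchanged, so $x^*+\tau v\in\Omega$ for small $\tau\geq0$. By \eqref{e:ell} we have $\sum_{k\in S}\kappa^*_kv_k=\ell\cdot Av=-\ell_i$. Therefore
\[
G(x^*+\tau v)=M-\tau\ell_i+p_ie^{s_i^*}(e^\tau-1)(x_i^*+\tau v_i).
\]
The derivative at $\tau=0$ is $-\ell_i+p_ie^{s_i^*}x_i^*$, and it cannot be positive. If $q_i^*>0$, then small negative $\tau$ also give points of $\Omega$. In that case the first derivative vanishes and the second derivative $p_ie^{s_i^*}(x_i^*+2v_i)$ is at most zero.
\end{proof}

At fixed rates, the steady state with support $S$ has yield $\kappa_S\cdot A_{SS}^{-1}(\rho-s)_S$. Thus $\ell_i$ is the derivative of this yield with respect to $\rho_i$, evaluated at the optimal rates.

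To complete the strategy $q^*$, choose for each $j\notin S$ any rate $q_j^*\in(0,1)$ such that
\begin{equation}\label{e:qout}
\kappa_j^*:=\frac{p_jq_j^*}{1-q_j^*}>\sum_{i\in S}\ell_ia_{ij},
\end{equation}
and put $s_j^*=-\ln(1-q_j^*)$.

\subsection{The optimal proportional strategy}

\begin{thm}\label{t:main}
Assume (A1) and (A2), and let all prices be positive. Let $x^*$ be a minimal maximizer with support $S$, and let $q^*$ satisfy \eqref{e:qS} and \eqref{e:qout}.
\begin{enumerate}[label=(\roman*)]
\item For every $q\in[0,1)^n$ and $X_0\in\R_+^n$, almost surely
\[
\limsup_{T\to\infty}H_T(q)\leq M.
\]
\item Under $q^*$ the set $S$ is almost surely persistent. For every $X_0\in(0,\infty)^n$, almost surely
\[
H_T(q^*)\to M,\qquad \overline X_T\to x^*,\qquad \frac{\ln X^j_T}{T}\to r_j(x^*)-s_j^*<0\quad(j\notin S).
\]
\item If $q\in[0,1)^n$ is close enough to $q^*$, then $\Eq(q)$ has exactly one point $x(q)$ with support $S$. Part (ii) holds for $q$ with $x(q)$, $G(x(q))$ and $s$ in place of $x^*$, $M$ and $s^*$.
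\item Suppose $x^*$ is the only maximizer. If $H_T(q)\to M$ with positive probability for some $q$ and $X_0$, then $q_i=q_i^*$ for all $i\in S$, and $\overline X_T\to x^*$ almost surely on that event.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Lemma \ref{l:avg}(c), every sequence of times tending to infinity has a subsequence along which $\Pi_T$ converges to an invariant measure $\mu$ and $H_T(q)\to\kappa\cdot m(\mu)$. Lemma \ref{l:avg}(b) and \eqref{e:kG} give
\begin{equation}\label{e:upper}
\kappa\cdot m(\mu)=\int\kappa\cdot m(\nu)\,Q_\mu(d\nu)=\int G(m(\nu))\,Q_\mu(d\nu)\leq M.
\end{equation}

(ii) Put $\delta=\kappa^*-A^\top\ell$. By \eqref{e:ell} and \eqref{e:qout}, $\delta$ is zero on $S$ and positive outside $S$. In particular $(A^\top\ell)\cdot x^*=\kappa^*\cdot x^*=M$. The vector $\ell$ vanishes outside $S$, and $s^*$ agrees with $r(x^*)$ on $S$. So for every $x\in\R^n_+$
\begin{equation}\label{e:key}
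\ell\cdot(r(x)-s^*)=\ell\cdot A(x^*-x)=M-\kappa^*\cdot x+\delta\cdot x.
\end{equation}
Let $x\in\Eq(q^*)$. By \eqref{e:kG} the right side of \eqref{e:key} equals
\[
\big(M-G(x)\big)+\delta\cdot x,
\]
and both terms are nonnegative. If both vanish, then $x$ is a maximizer with $\supp x\subset S$. Minimality gives $\supp x=S$. Then $r_i(x)=s_i^*=r_i(x^*)$ for all $i\in S$, and $x=x^*$ because $A_{SS}$ is invertible. Thus \eqref{e:crit} holds with $\hat x=x^*$.

By Lemma \ref{l:shadow} we have $\ell\in\R^n_+$, so Proposition \ref{p:crit} applies. It gives all of (ii) except the strict inequality, in place of which Lemma \ref{l:avg}(a) gives $r_j(x^*)\leq s_j^*$. This has been proved for every choice of rates satisfying \eqref{e:qout}. Since $q_j^*$ can be decreased slightly without violating \eqref{e:qout}, we get $r_j(x^*)<s_j^*$.

(iii) Let $x(q)$ vanish outside $S$ and solve $r_i(x)=s_i$ for $i\in S$. It is uniquely determined and continuous in $q$, and it is positive on $S$ for $q$ near $q^*$. We claim that for such $q$ condition \eqref{e:crit} holds with $\hat x=x(q)$ and the same $\ell$. Otherwise there are $q^k\to q^*$ and $x^k\in\Eq(q^k)\setminus\{x(q^k)\}$ with $\ell\cdot(r(x^k)-s^k)\leq0$. As $\Omega$ is compact, we may assume $x^k\to x$. Then $x\in\Eq(q^*)$ and $\ell\cdot(r(x)-s^*)\leq0$, so $x=x^*$. For large $k$ it follows that $x^k$ is positive on $S$. It also follows that $r_j(x^k)<s_j^k$ for $j\notin S$, which forces $x_j^k=0$. Hence $x^k=x(q^k)$, a contradiction. Proposition \ref{p:crit} now applies, and $r_j(x(q))<s_j$ for $j\notin S$ by continuity.

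(iv) On the event in question, equality holds in \eqref{e:upper} for every limit point $\mu$ of $(\Pi_T)$. So $m(\nu)=x^*$ for $Q_\mu$-almost every $\nu$. This gives $x^*\in\Eq(q)$, which determines $q$ on $S$. It also gives $m(\mu)=x^*$ for every limit point, and hence $\overline X_T\to x^*$.
\end{proof}

\bio{A manager who can harvest each species of a Ricker community selectively may choose the proportions from the mean coefficients, as if the community were at equilibrium. The community chosen in this way assembles from any positive initial state and delivers the predicted yield, however much the populations fluctuate. An unwanted species is excluded as soon as the catch per individual left in the system is worth more than the damage that individual does to the others, which is condition \eqref{e:qout}. The theorem does not say that maximizing the yield protects all species. When the maximizer is unique, every optimal proportional strategy drives the mean abundance of the species outside $S$ to zero.}

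\begin{rmk}
Take $x=m(\nu)$ in \eqref{e:key}. This shows that $\sum_{i\in S}\ell_i\lambda_i(\nu)>0$ for every ergodic measure $\nu$ which lacks a species of $S$. It is the weighted invasion criterion of \citet{BS19}, with the species outside $S$ regarded as auxiliary variables. When the coefficients are bounded and the chain lives on a compact set, their Theorem 3.1 therefore adds persistence in probability. There are then $a,b>0$ with
\[
\limsup_{t\to\infty}\PP\big(\min_{i\in S}X^i_t\leq\eta\big)\leq a\eta^b
\]
for all $\eta\leq1$ and all positive initial states in that set. We make no claim about uniqueness of the stationary distribution.
\end{rmk}

\begin{example}
It matters that all species can be harvested. Take two competitors with constant coefficients $\rho_1=\rho_2=1$, $a_{11}=a_{22}=1$ and $a_{12}=a_{21}=2$, and impose $q_2=0$. There are still steady states $(x_1,0)$ with a positive yield. However, for every $q_1$ the fixed point $(0,1)$ has multipliers $(1-q_1)e^{-1}$ and $0$. It attracts an open set of initial states, from which the long-run yield is zero.
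\end{example}

\section{Harvesting of food webs}

We keep the assumptions and the notation of Theorem \ref{t:main}. Call a species \emph{exploited} if it belongs to $S$ and has $q_i^*>0$. These are the species that contribute to the long-run yield. Let $U=\{i\in S:q_i^*=0\}$ be the set of the remaining survivors.

\subsection{Which species are exploited}
Call the community \emph{layered} if each species has a trophic level in $\{1,2,\dots\}$, and $a_{ij}=0$ unless the levels of $i$ and $j$ differ by one or are both equal to $1$. The species of level $1$ are \emph{basal}. In a layered community only basal species can be self-limited or compete directly.

\begin{thm}\label{t:web}
In the setting of Theorem \ref{t:main} the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $i\in S$ and $a_{ji}\geq0$ for all $j\in S$, then $i$ is exploited.
\item If $I\subset S$ and $A_{II}=0$, then the columns of $A_{UI}$ are linearly independent.
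\item In a layered community, the number of exploited species is at most the number of basal species in $S$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By \eqref{e:ell}, $\kappa_i^*=\sum_{j\in S}\ell_ja_{ji}$. All $\ell_j$ with $j\in S$ are positive, and the invertible matrix $A_{SS}$ has no zero column. So $\kappa_i^*>0$.

(ii) Suppose $v\neq0$ vanishes outside $I$ and $(Av)_k=0$ for $k\in U$. Since $r_k(x^*)>0$ for $k\in S\setminus U$, we have $x^*+\tau v\in\Omega$ for small $|\tau|$. Also $(Av)_k=0$ for $k\in I$. Hence, up to an affine function of $\tau$, the yield $G(x^*+\tau v)$ equals
\[
\sum_{k\in S\setminus I}p_kx_k^*e^{s_k^*-\tau(Av)_k}.
\]
Because $A_{SS}$ is invertible, $(Av)_k\neq0$ for some $k\in S\setminus I$. So the yield is strictly convex in $\tau$. This contradicts the maximality of $x^*$.

(iii) Let $I_0$ be the set of species of $S$ at even levels, and $I_1$ the set of those at odd levels greater than $1$. Part (ii) applies to both sets. The nonzero rows of $A_{UI_0}$ belong to odd levels, so $U$ has at least $|I_0|$ species at odd levels. In the same way $U$ has at least $|I_1|$ species at even levels. Thus $|S|-|U|\leq|S|-|I_0|-|I_1|$, which is the number of basal species in $S$.
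\end{proof}

\begin{example}
Consider a layered food chain in which species $i$ has level $i$. Suppose $\rho_1>0$, and $\rho_i<0$ and $a_{i,i-1}<0<a_{i-1,i}$ for $i\geq2$. Then $M>0$, and a consumer has a negative growth rate when its prey is absent. So $S=\{1,\dots,k\}$ for some $k\geq1$. By part (i) species $k$ is exploited, and by part (iii) no other species is.
\end{example}

\bio{In a layered food web, the basal species limit the number of stocks worth exploiting, much as resources limit the number of competitors in the exclusion principle. In a layered food chain, whatever the prices, one optimal strategy removes all levels above some level $k$, exploits level $k$, and leaves all lower levels alone.}

\subsection{The predator-prey model}
In the two-species model of \citet{H21} the mean growth rates are
\[
r_1(x)=\rho_1-\alpha x_1-ax_2,\qquad r_2(x)=-d+bx_1-cx_2.
\]
We take $\rho_1,\alpha,a,b,d>0$ and $c\geq0$.

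\begin{prop}\label{p:pp}
Assume (A1) and (A2). If $d(\alpha c+ab)\geq2bc$, then for all positive prices the strategy $q^*$ either eliminates the predator or leaves the prey unharvested. Without this inequality it can happen that every maximizer exploits both species.
\end{prop}

\begin{proof}
Suppose the predator is in $S$. Then so is the prey, since $r_2(x^*)\geq0$. By Theorem \ref{t:web}(i) we have $r_2(x^*)>0$, so $x_1^*>d/b$. If $q_1^*>0$, then Lemma \ref{l:shadow} gives $x_1^*\leq2c/(\alpha c+ab)$. Together these imply $d(\alpha c+ab)<2bc$.

For the second claim take $\rho_1=\alpha=c=1$, $a=d=0.1$, $b=1.1$ and $p_1=p_2=1$. Let
\[
g=\max_{z\geq0}z(e^{1-z}-1)=0.3303\ldots
\]
On $\Omega$ we have $x_1\leq1$, so $r_1(x)\leq1-x_1$ and $r_2(x)\leq1-x_2$. Each of the two terms of $G$ is therefore at most $g$. At $x=(0.5,0.2)$ we have $r(x)=(0.48,0.25)$, so $x\in\Omega$ and $G(x)=0.3648\ldots>g$. Both terms of $G$ must be positive at a maximizer.
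\end{proof}

\section{Harvesting of competing species}

\subsection{Global stability of the optimum}
In this subsection we replace \eqref{e:model} by
\begin{equation}\label{e:nonlin}
Y^i_{t+1}=Z^i_{t+1}X^i_tf_i(X_t),
\end{equation}
where the $Z^i_t$ are positive. This is a multispecies version of the model of \citet{R78}. Assumptions (A1) and (A2) are replaced by the following one.

\begin{asp}\label{a:comp}
Each $f_i:\R^n_+\to(0,\infty)$ is continuously differentiable and nonincreasing in every variable, with $\partial_if_i(x)<0$ when $x_i>0$. It takes a value below $1$ on the $i$th axis, and $\ln f_i$ is convex.
\end{asp}

If $a_{ij}\geq0$ and $a_{ii}>0$, this covers the Ricker fitness $e^{\rho_i-(Ax)_i}$ and the Leslie--Gower and Hassell fitnesses $e^{\rho_i}(1+(Ax)_i)^{-b_i}$, $b_i>0$. Sums of log-convex functions are log-convex, so a constant survival fraction below $1$ may be added to any of them.

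Put $G(x)=\sum_ip_ix_i(f_i(x)-1)$. Since $f_i(x)$ is at most its value at the projection of $x$ on the $i$th axis, $G(x)\to-\infty$ as $|x|\to\infty$. Let $x^*$ maximize $G$ on $\R^n_+$, let $M=G(x^*)$ and $S=\supp x^*$, and define
\begin{equation}\label{e:pigou}
\ell_i=p_ix_i^*f_i(x^*),\qquad \kappa_j=-\sum_{i=1}^n\ell_i\,\partial_j\ln f_i(x^*),\qquad q_j^*=\frac{\kappa_j}{p_j+\kappa_j}.
\end{equation}
Note that $\kappa_j\geq0$ for all $j$, and $\kappa_j>0$ for $j\in S$.

\begin{thm}\label{t:global}
Suppose Assumption \ref{a:comp} holds. Harvest \eqref{e:nonlin} at the rates \eqref{e:pigou}, starting from $X_0\in(0,\infty)^n$.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $K_0$, depending on $X_0$, such that for every positive sequence $(Z_t)$ and every $T\geq1$
\[
\sum_{t=0}^T\kappa\cdot X_t\geq TM+\sum_{t=1}^T\ell\cdot\ln Z_t-K_0.
\]
In particular, if the $Z_t$ are i.i.d.\ with $\E\ln Z_1=0$, then $\liminf_{T} H_T(q^*)\geq M$ almost surely.
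\item If all $Z^i_t$ equal $1$, then $x^*$ is a Lyapunov stable fixed point and $\sum_t(M-G(X_t))<\infty$. If moreover $x^*$ is the only maximizer of $G$, then $X_t\to x^*$.
\end{enumerate}
\end{thm}

\begin{proof}
For $j\in S$ we have $0=\partial_jG(x^*)=p_j(f_j(x^*)-1)-\kappa_j$. Hence $(1-q_j^*)f_j(x^*)=1$ for $j\in S$, and $\kappa\cdot x^*=M$. The function $\Psi=\sum_i\ell_i\ln f_i$ is convex and has gradient $-\kappa$ at $x^*$. So $\Psi(x)-\Psi(x^*)\geq M-\kappa\cdot x$ for all $x\in\R^n_+$. Since $\ell$ vanishes outside $S$, we obtain the following analogue of \eqref{e:key}:
\begin{equation}\label{e:key2}
\begin{split}
\ell\cdot(\ln X_{t+1}-\ln X_t)&=\ell\cdot\ln Z_{t+1}+\Psi(X_t)-\Psi(x^*)\\
&\geq\ell\cdot\ln Z_{t+1}+M-\kappa\cdot X_t.
\end{split}
\end{equation}
Summing over $t<T$ gives
\[
\sum_{t=0}^T\kappa\cdot X_t\geq TM+\sum_{t=1}^T\ell\cdot\ln Z_t+\ell\cdot\ln X_0+\big(\kappa\cdot X_T-\ell\cdot\ln X_T\big).
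\]
The last bracket is bounded below, because $\kappa_i>0$ whenever $\ell_i>0$. This and the strong law of large numbers prove (i).

For (ii) we use a function of the classical Volterra type \citep{G77},
\[
L(x)=(p+\kappa)\cdot x-\sum_{i\in S}\ell_i\ln x_i,
\]
defined for those $x\in\R^n_+$ which are positive on $S$. Its sublevel sets are compact. Its only minimum is at $x^*$, since $\ell_i=(p_i+\kappa_i)x_i^*$ for $i\in S$. From $(p_i+\kappa_i)(1-q_i^*)=p_i$ we get
\[
(p+\kappa)\cdot X_{t+1}=G(X_t)+p\cdot X_t.
\]
Combining this with \eqref{e:key2} yields
\[
L(X_{t+1})-L(X_t)\leq G(X_t)-M\leq0.
\]
This holds on the whole domain of $L$, so the fixed point $x^*$ is stable. Moreover $\sum_t(M-G(X_t))\leq L(X_0)-L(x^*)$. The orbit is bounded and $G(X_t)\to M$, so each of its limit points is a maximizer of $G$.
\end{proof}

When all $Z_t^i$ equal $1$, the total catch of an arbitrary strategy satisfies
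\[
\sum_{t=0}^Tp\cdot(Y_t-X_t)=p\cdot Y_0-p\cdot X_T+\sum_{t=0}^{T-1}G(X_t)\leq p\cdot Y_0+TM.
\]
In a constant environment $q^*$ is thus optimal among all strategies, proportional or not.

\bio{An unharvested competitive community may be bistable, cyclic or chaotic. If its fitnesses are log-convex, the optimum is unique and the environment is constant, then the rates \eqref{e:pigou} remove all of this behavior. Part (i) complements the single-species results of \citet{R78} and \citet{H21}. They show that noise with a fixed arithmetic mean cannot raise the maximal expected yield. Under Assumption \ref{a:comp}, noise with a fixed geometric mean cannot lower it.}

\begin{example}
Log-convexity cannot be dropped. Let $p_1=p_2=1$ and
\[
f_1(x)=e^{1-x_1^\theta-2x_2^\theta},\qquad f_2(x)=e^{1-2x_1^\theta-x_2^\theta},\qquad\theta>1.
\]
The rest of Assumption \ref{a:comp} holds. On the axes $G\leq e-1$, while $G(\frac34,\frac34)\to\frac32(e-1)$ as $\theta\to\infty$. So for large $\theta$ every maximizer contains both species. Without noise, the Jacobian at a positive fixed point $x$ of any proportional strategy is $I-B$, where
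\[
B=\theta\diag(x_1,x_2)\begin{pmatrix}1&2\\2&1\end{pmatrix}\diag(x_1^{\theta-1},x_2^{\theta-1}).
\]
Since $\det B<0$, the Jacobian has an eigenvalue greater than $1$. No proportional strategy stabilizes the optimum.
\end{example}

\subsection{Harvesting with unknown growth rates}
We return to \eqref{e:model}, with a known constant matrix $A$ such that $a_{ij}\geq0$ and $a_{ii}>0$. The growth rates $\rho(t)$ now form an arbitrary sequence. Write $G_\rho$ for the function in \eqref{e:G} with growth rates $\rho$, and let $M(\rho)$ be its maximum over $\R^n_+$. The first line of the proof of Theorem \ref{t:global} shows that the maximizers lie in $\Omega$, so this agrees with \eqref{e:G}.

A \emph{stationary strategy} is a map $v:(0,\infty)^n\to(0,\infty)^n$ with $v_i(y)\leq y_i$, which is used by setting $X_t=v(Y_t)$. We consider
\begin{equation}\label{e:u}
u_j(y)=\frac{p_jy_j}{p_j+\sum_ip_iy_ia_{ij}},\qquad j=1,\dots,n.
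\end{equation}
For one species this is $u(y)=y/(1+a_{11}y)$. The rule comes from \eqref{e:pigou} by using the observed returns in place of the optimal ones. It is a discrete-time analogue of the transposed interaction control of \citet{FR16}. Define
\[
C(z)=\sum_{j=1}^nz_j\ln\Big(1+\frac{(A^\top z)_j}{p_j}\Big),\qquad z\in\R^n_+.
\]

\begin{thm}\label{t:univ}
Let $A$ be constant with $a_{ij}\geq0$ and $a_{ii}>0$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There is a stationary strategy such that, for every constant environment $\rho(t)\equiv\rho\in\R^n$ and every $Y_0\in(0,\infty)^n$,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}p\cdot(Y_t-X_t)\geq M(\rho).
\]
\item The function $C$ is convex on $\R^n_+$.
\item For every $Y_0\in(0,\infty)^n$ and $R\in\R$ there is $K_1$ such that, under the strategy $u$,
\[
\sum_{t=0}^{T-1}p\cdot(Y_t-X_t)\geq T\,M\Big(\frac1T\sum_{t=1}^T\rho(t)\Big)-K_1
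\]
for all $T\geq1$ and all sequences with $\rho_i(t)\leq R$ for every $i$ and $t$.
\end{enumerate}
If these conditions hold, then $u$ is the only stationary strategy with the property in (a).
\end{thm}

The proof combines an alternating maximization, in the manner of \citet{CT84}, with a telescoping argument familiar from online learning \citep{CL06}.

\begin{proof}
For $\rho\in\R^n$ and $x,z\in\R^n_+$ put
\[
J(x,z)=\sum_{i\in\supp z}z_i\Big(1+\ln\frac{p_ix_i}{z_i}+\rho_i-(Ax)_i\Big)-p\cdot x,
\]
with $\ln0=-\infty$. For fixed $x$, the only maximum in $z$ is at $z_i=p_ix_ie^{\rho_i-(Ax)_i}$, and its value is $G_\rho(x)$. For fixed $z$, the only maximum in $x$ is at $x_j=z_j/(p_j+(A^\top z)_j)$, and its value is $z\cdot\rho-C(z)$. Hence
\begin{equation}\label{e:dual}
M(\rho)=\max_{x,z}J(x,z)=\max_{z\in\R^n_+}\big(z\cdot\rho-C(z)\big).
\end{equation}
If $y\in(0,\infty)^n$ and $z_i=p_iy_i$, then the maximizing $x$ is $u(y)$. Differentiating $C$ gives, for such $y$ and $z$,
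\begin{equation}\label{e:grad}
\begin{split}
\nabla C(z)&=\ln\frac{y}{u(y)}+Au(y),\\
p\cdot(y-u(y))&=z\cdot Au(y)=z\cdot\nabla C(z)-C(z).
\end{split}
\end{equation}

(a)$\Rightarrow$(b). Let $v$ be a strategy as in (a). Fix $y\in(0,\infty)^n$, and put $x=v(y)$, $z_i=p_iy_i$ and $\rho=\ln(y/x)+Ax$. In the constant environment $\rho$ the return $y$ is a fixed point, with yearly catch $G_\rho(x)$. By (a), $x$ maximizes $G_\rho$. Since $z_i=p_ix_ie^{\rho_i-(Ax)_i}$, the pair $(x,z)$ maximizes $J$. It follows that $x=u(y)$, which proves the uniqueness claim. It also follows that $z$ attains the last maximum in \eqref{e:dual}, where $\rho=\nabla C(z)$ by \eqref{e:grad}. So $C$ lies above its tangent plane at every point of $(0,\infty)^n$. Being continuous, it is convex on $\R^n_+$.

(b)$\Rightarrow$(c). Let $z_t$ have coordinates $p_iY^i_t$. By \eqref{e:grad}, the dynamics under $u$ reads
\[
\ln Y_{t+1}=\ln Y_t+\rho(t+1)-\nabla C(z_t).
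\]
For $\ell\in\R^n_+$ let
\[
D(\ell,z)=C(\ell)-C(z)-\nabla C(z)\cdot(\ell-z),
\]
which is nonnegative by (b). The catch of year $t$ equals $\ell\cdot\nabla C(z_t)-C(\ell)+D(\ell,z_t)$. With $\overline\rho_T=\frac1T\sum_{t=1}^T\rho(t)$, summation gives
\begin{equation}\label{e:regret}
\sum_{t=0}^{T-1}p\cdot(Y_t-X_t)=T\big(\ell\cdot\overline\rho_T-C(\ell)\big)-\ell\cdot\ln\frac{Y_T}{Y_0}+\sum_{t=0}^{T-1}D(\ell,z_t).
\end{equation}
Choose $(x,\ell)$ to maximize $J$ for the growth rates $\overline\rho_T$. Then the first term on the right is $TM(\overline\rho_T)$. Both $\ell_i/p_i$ and $Y_T^i$ are at most
\[
\max_{\xi\geq0}\xi e^{R-a_{ii}\xi}=e^{R-1}/a_{ii}.
\]
So $\ell\cdot\ln(Y_T/Y_0)$ is bounded above by a constant which does not depend on $T$ or on the sequence.

(c)$\Rightarrow$(a). Apply (c) to a constant sequence.
\end{proof}

\begin{prop}\label{p:strict}
In the setting of Theorem \ref{t:univ}, the Hessian of $C$ is positive definite on $\R^n_+$ in each of the following cases:
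\begin{enumerate}
\item $n=1$;
\item $n=2$, $p_1=p_2$ and $a_{11}=a_{22}>\max(a_{12},a_{21})$;
\item the prices and the $a_{ii}$ are fixed, $a_{ij}=\eps b_{ij}$ for $i\neq j$ with fixed $b_{ij}>0$, and $\eps>0$ is small enough.
\end{enumerate}
Suppose the Hessian is positive definite on $\R^n_+$ and the $\rho(t)$ are bounded and i.i.d.\ with mean $\rho$. Suppose also that some species present in a maximizer of $G_\rho$ has a nonconstant growth rate. Then, from every $Y_0\in(0,\infty)^n$, the lower limit of the average yield of $u$ is almost surely greater than $M(\rho)$. In particular $u$ does strictly better than every proportional strategy.
\end{prop}

\begin{proof}
Put $\sigma_j=p_j+(A^\top z)_j$, and let $h\in\R^n$ and $w=A^\top h$. Since $z_j/\sigma_j\leq1/a_{jj}$,
\[
h\cdot\nabla^2C(z)h=\sum_j\Big(\frac{2h_jw_j}{\sigma_j}-\frac{z_jw_j^2}{\sigma_j^2}\Big)\geq\sum_j\frac{(a_{jj}h_j)^2-(w_j-a_{jj}h_j)^2}{a_{jj}\sigma_j}.
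\]
In case (1) the subtracted square is zero. In case (2), with $\alpha=a_{11}$, the lower bound equals
\[
\frac{h_1^2(\alpha^2\sigma_2-a_{12}^2\sigma_1)+h_2^2(\alpha^2\sigma_1-a_{21}^2\sigma_2)}{\alpha\sigma_1\sigma_2}.
\]
Each bracket is affine in $z$, with a positive constant term and nonnegative coefficients. In case (3), for $\eps\leq1$, we have $c_1\eps(1+|z|)\leq\sigma_j\leq c_2(1+|z|)$ and $|w_j-a_{jj}h_j|\leq c_3\eps|h|$. The lower bound is therefore at least $(c_4-c_5\eps)|h|^2/(1+|z|)$. Here the $c_k$ are positive constants which do not depend on $\eps$, $z$ or $h$.

For the second claim, let $(x,\ell)$ maximize $J$ for the growth rates $\rho$, with $\ell_i>0$ for some $i$ such that $\rho_i(1)$ is nonconstant. There are $\eta,\beta>0$ such that
\[
\PP\big(|ke^{\rho_i(1)}-\ell_i|\geq\eta\big)\geq\beta\qquad\text{for all }k>0.
\]
Indeed, the opposite event confines $\rho_i(1)$ to an interval whose length tends to zero with $\eta$, uniformly in $k$. So, given the past, $|z_{t+1}-\ell|\geq\eta$ has probability at least $\beta$. By the strong law for bounded martingale differences, this event has lower frequency at least $\beta$ almost surely.

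The derivative of $\tau\mapsto D(\ell,\ell+\tau h)$ is $\tau\,h\cdot\nabla^2C(\ell+\tau h)h$. Thus $D(\ell,\cdot)$ increases strictly along rays from $\ell$. By compactness it has a lower bound $D_0>0$ on $\{z\in\R^n_+:|z-\ell|\geq\eta\}$. Now \eqref{e:regret} shows that the lower limit of the average yield is at least $M(\rho)+\beta D_0$. The last assertion follows from Theorem \ref{t:main}(i), since (A1) and (C) hold.
\end{proof}

\bio{For a single Ricker stock, or for competitors as in Proposition \ref{p:strict}, productivity does not have to be estimated. A manager who knows the competition coefficients and observes the returns can use \eqref{e:u}. This secures the maximum sustainable yield of the average growth rates under trends, cycles and regime shifts, as long as the growth rates are bounded above. Under i.i.d.\ fluctuations as in the proposition it yields strictly more.}

\appendix

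\section{Averaging and the persistence criterion}\label{s:A}

Fix $q$ and let $P$ be the transition operator of $(X_t)$. By dominated convergence, $P$ maps bounded continuous functions to bounded continuous functions.

\begin{proof}[Proof of Lemma \ref{l:avg}]
(a) Taking logarithms in \eqref{e:model} gives
\[
\ln X^i_T-\ln X^i_0=T\big(r_i(\overline X_T)-s_i\big)+\sum_{t=0}^{T-1}N_{t+1},
\]
where
\[
N_{t+1}=\rho_i(t+1)-\rho_i-\big((A(t+1)-A)X_t\big)_i.
\]
Given the past, $N_{t+1}$ is centered, and by (A1) its variance is at most a constant times $1+|X_t|^2$. By (A2) and summation by parts, the sums
\[
V_t=\sum_{k=0}^t\frac{1+|X_k|^2}{(k+1)^2}
\]
are almost surely bounded in $t$. For each integer $b$, the partial sums of
\[
\sum_{t\geq0}\mathbf 1\{V_t\leq b\}\frac{N_{t+1}}{t+1}
\]
form an $L^2$-bounded martingale, so the series converges almost surely. Hence $\sum_tN_{t+1}/(t+1)$ converges almost surely, and Kronecker's lemma gives the first claim. The second claim holds because (A2) implies $|X_T|^2\leq(K+1)(T+1)$ for large $T$.

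(b) The support of $X_t$ does not change with $t$. An ergodic measure $\nu$ is therefore carried by $\{x:\supp x=I\}$ for a single set $I$. Start the chain with law $\nu$. Birkhoff's theorem, applied to truncations of $|x|^2$, and (A2) show that $\int|x|^2\nu(dx)\leq K$. So $m(\nu)$ is finite and has support $I$, and $\overline X_T\to m(\nu)$ almost surely. Let $i\in I$. By (a), $T^{-1}\ln X_T^i\to r_i(m(\nu))-s_i$ almost surely. By stationarity the same sequence tends to zero in probability. Thus $m(\nu)\in\Eq(q)$.

(c) By (A2), almost surely $\limsup_T\int|x|^2\Pi_T(dx)\leq K$. This gives tightness and the moment bound for limit points. It also makes $|x|$ uniformly integrable, which gives the convergence of the means. If $g$ is bounded and continuous, then $g(X_{t+1})-Pg(X_t)$ are bounded martingale differences. So $\int(g-Pg)\,d\Pi_T\to0$ almost surely. Apply this to a countable dense set of continuous functions with compact support. Since $Pg$ is bounded and continuous, every limit point $\mu$ satisfies $\mu P=\mu$.
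\end{proof}

\begin{proof}[Proof of Proposition \ref{p:crit}]
Let $\K$ be the set of invariant probability measures $\mu$ with
\[
\int|x|^2\mu(dx)\leq K\qquad\text{and}\qquad\ell\cdot\big(r(m(\mu))-s\big)\leq0.
\]
The moment bound makes $\K$ tight and makes the mean weakly continuous on it. Invariance and the moment bound pass to weak limits. So $\K$ is weakly compact.

Put $F_\eta=\{x\in\R^n_+:\min_{i\in S}x_i\leq\eta\}$ for $\eta\geq0$, with $F_\eta=\emptyset$ if $S=\emptyset$. Let $\mu\in\K$. As $r$ is affine,
\[
\int\ell\cdot\big(r(m(\nu))-s\big)\,Q_\mu(d\nu)\leq0.
\]
The integrand is zero when $m(\nu)=\hat x$. Otherwise it is positive, by Lemma \ref{l:avg}(b) and \eqref{e:crit}. So $m(\nu)=\hat x$ for $Q_\mu$-almost every $\nu$. Using Lemma \ref{l:avg}(b) again, we obtain
\begin{equation}\label{e:K}
m(\mu)=\hat x\quad\text{and}\quad\mu(F_0)=0\qquad\text{for all }\mu\in\K.
\end{equation}

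Let $X_0\in(0,\infty)^n$. By parts (a) and (c) of Lemma \ref{l:avg}, almost surely every limit point $\mu$ of $(\Pi_T)$ has $r_i(m(\mu))\leq s_i$ for all $i$. Since $\ell\in\R^n_+$, every limit point lies in $\K$. By \eqref{e:K} we get $\overline X_T\to\hat x$, and then Lemma \ref{l:avg}(a) gives $T^{-1}\ln X_T\to r(\hat x)-s$.

Finally fix $\eps>0$. We claim that there is $\eta>0$ with $\mu(F_\eta)<\eps$ for all $\mu\in\K$. Otherwise there are $\mu_k\in\K$ with $\mu_k(F_{1/k})\geq\eps$, and a subsequence converges to some $\mu\in\K$. The sets $F_\eta$ are closed, so the portmanteau theorem gives $\mu(F_\eta)\geq\eps$ for every $\eta>0$. This contradicts \eqref{e:K}. For the $\eta$ just found, which does not depend on $X_0$, the portmanteau theorem gives $\limsup_T\Pi_T(F_\eta)\leq\eps$ almost surely.
\end{proof}

\section{Boundedness of competitive systems and food webs}\label{s:B}

\begin{proof}[Proof of Lemma \ref{l:bounded}]
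Under (C) we have
\[
X^i_{t+1}\leq\frac{e^{\rho_i(t+1)-1}}{a_{ii}(t+1)},
\]
and the strong law of large numbers gives the bound on the trajectories. If $x\in\Omega$ and $x_i>0$, then $a_{ii}x_i\leq\rho_i$. So $\Omega$ is bounded.

Under (W) we show by induction on $i$ that $X^i_t$ is eventually below a constant which depends neither on $q$ nor on $X_0$. For self-limited species this is the argument of \citet{HHJ87}. Suppose $X^j_t\leq K'$ for all $j<i$ and $t\geq t_0$. A species benefits only from earlier species, so there is a constant $B\geq1$ such that
\begin{equation}\label{e:B}
X^j_{t+1}\leq BX^j_t\exp\Big(-\sum_{k\geq j}a_{jk}(t+1)X^k_t\Big),\qquad j\leq i,\ t\geq t_0.
\end{equation}
If species $i$ is of the first kind, then $X^i_{t+1}\leq B/(e\gamma)$ for $t\geq t_0$.

Let $i$ be of the second kind. Each species $j$ from which it can benefit has $j<i$, and \eqref{e:B} gives $X^j_{t+1}\leq BK'e^{-\gamma X^i_t}$. Since $\rho_i(t)\leq-\gamma$ and the coefficients are bounded, there is a constant $R$ such that, for $t\geq t_0$,
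\[
X^i_t\geq R\quad\Longrightarrow\quad X^i_{t+2}\leq e^{-\gamma/2}X^i_{t+1}.
\]
In particular $X^i_{t_1}<R$ for some $t_1\geq t_0$. Given $\tau\geq t_1$, let $t$ be the last time in $[t_1,\tau]$ with $X^i_t<R$. In each of the first two steps after $t$ the population grows by a factor of at most $B$. After that it does not grow until time $\tau$. So $X^i_\tau\leq B^2R$, and the induction is complete.

The mean coefficients also satisfy (W). Each $x\in\Omega$ is a fixed point of the model with these constant coefficients, for a suitable $q$. The bound just proved therefore applies to $x$, and $\Omega$ is bounded.
\end{proof}

\end{document}
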